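# Learning Convex Sets under the Gaussian Measure: Dimension Reduction and Matching Statistical Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical query complexity of learning a convex set in $\mathbb R^n$ from noiseless labels under the Gaussian measure, at fixed small error and up to constants in the exponent. Convex sets of total influence at most $I$, symmetric or not, can be learned in time $\mathrm{poly}(n)\cdot\min\{n,2^I\}^{O(I)}$. Every statistical query algorithm has complexity at least $\min\{n,2^I\}^{\Omega(I)}$. For the class of all convex sets this gives $n^{\Theta(\sqrt n)}$, which closes in this model the gap between the bounds $2^{\Omega(\sqrt n)}$ and $n^{O(\sqrt n)}$ of Klivans, O'Donnell and Servedio. The algorithm reduces the dimension to $2^{O(I)}$ by one eigendecomposition, and its analysis rests on an entropy inequality involving the nuclear norm of a Jacobian. For the lower bound, we remove all low-degree spherical harmonics of a random polytope while keeping it convex.

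## 1. Introduction

Convex sets have infinite VC dimension, so learning them requires an assumption on the inputs. The standard assumption is that the inputs are Gaussian. The question is then how the cost of learning grows with the dimension, and which properties of the set can remove this growth.

The classical method is polynomial regression. Klivans, O'Donnell and Servedio [13] showed that it learns any convex set to fixed accuracy in time $n^{O(\sqrt n)}$, and that $2^{\Omega(\sqrt n)}$ examples are necessary. Vempala [22] showed that principal component analysis (PCA) helps when the set is known to depend on few directions. Lower bounds close to the cost of regression are known for statistical query (SQ) algorithms in the agnostic model [8, 11]. There the adversary may use labels that do not come from a convex set, so these bounds do not apply to noiseless learning.

A finer measure of complexity is the total convex influence $I$ of De, Nadimpalli and Servedio [7], modelled on the total influence of a monotone Boolean function. Monotone functions can be learned to fixed accuracy in time $\mathrm{poly}(n)\,2^{O(I^2)}$ [19]. That result uses Friedgut's junta theorem, whose convex analogue is conjectured in [7]. The same paper asks about the role of symmetry and for algorithmic counterparts of the Boolean theory. Dimension-free approximations and learning algorithms have since been obtained for sets of bounded geometric width [6, 16].

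### 1.1. Contribution and Outline

We prove matching upper and lower bounds over the whole range of $I$. They show that regression is an optimal SQ algorithm for general convex sets even without noise. They also show that the exponent $I^2$ is both attainable and necessary in high dimension. To our knowledge, both bounds are new.

Section 2 defines the problem and states the main theorem. Section 3 derives the dimension reduction and the algorithm. Section 4 constructs the hard sets, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2. Problem Setting and Objectives

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, $n\ge2$, and let $X,Z\sim\gamma$ be independent. We write $\langle\cdot,\cdot\rangle_\gamma$ and $\|\cdot\|_\gamma$ for the inner product and norm of $L^2(\gamma)$, and $X_U$ for the projection of $X$ onto a subspace $U$. The nuclear, Frobenius and operator norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

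**Total influence.** Let $K$ be closed and convex, with indicator $f$ and measure $p=\gamma(K)>0$. Let $m$ and $A$ be the mean and covariance of $X$ given $X\in K$. The Brascamp–Lieb inequality [2] gives $A\preceq \mathrm{Id}$. We define
$$
\mathrm{Inf}(K)=p\operatorname{Tr}(\mathrm{Id}-A)=\mathbb E\big[f(X)(n-|X|^2)\big]+p|m|^2 .
$$
Jensen's inequality for $e^{\langle m,X\rangle}$ gives
$$
|m|^2\le 2\log(1/p). \tag{2.1}
$$
Hence $p|m|^2\le1$, and every convex set has $\mathrm{Inf}(K)\le2\sqrt n$. If $K=-K$, then $\mathrm{Inf}(K)$ is the derivative of $t\mapsto\gamma(tK)$ at $t=1$, and it equals $\sqrt2$ times the total influence of [7]. Let $\mathcal K_n(I)$ consist of the convex sets with $\mathrm{Inf}(K)\le I$, together with those of measure zero.

**Statistical queries.** An SQ algorithm [12] submits functions $\phi:\mathbb R^n\times\{0,1\}\to[-1,1]$ and receives $\mathbb E\,\phi(X,f(X))$ up to an adversarial error $\tau$. It *learns a class to error $\varepsilon$* if, for every target in the class and all valid answers, it outputs with probability at least $2/3$ a set $L$ with $\gamma(K\triangle L)\le\varepsilon$. Its *complexity* is the maximum of $1/\tau$ and the number of queries. It can be simulated from random examples, with a sample size polynomial in its complexity.

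**Theorem 2.1.**

(a) *Let $I\ge1$, $0<\varepsilon\le\frac12$ and $\beta=I/\varepsilon^4$. There is an SQ algorithm that learns $\mathcal K_n(I)$ to error $\varepsilon$, with complexity and running time at most*
$$n^C\min\{n,2^\beta\}^{C\beta}.$$

(b) *There is a universal $\varepsilon_0>0$ such that, for $C\le I\le2\sqrt n$, every SQ algorithm that learns the symmetric members of $\mathcal K_n(I)$ to error $\varepsilon_0$ has complexity at least*
$$\min\{n,2^I\}^{cI}.$$

For fixed $\varepsilon\le\varepsilon_0$, the choice $I=2\sqrt n$ gives complexity $n^{\Theta(\sqrt n)}$ for all convex sets. For $n\ge2^I$ the complexity is $2^{\Theta(I^2)}$ up to a polynomial factor in $n$.

## 3. Dimension Reduction and Learning

### 3.1. Derivative-based Bounds

The usual gradient-based bounds for reducing the inputs or outputs of a function involve the *sum* of the discarded eigenvalues of a diagnostic matrix [4, 23]. Here that sum can be large although each term is tiny, so we need a bound in terms of the *largest* discarded eigenvalue. We first treat the output space of a vector-valued map.

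For $F:\mathbb R^n\to\mathbb R^l$ and $\Sigma=\mathbb E[F(X)F(X)^\top]$, define
$$
\mathrm{Ent}(F)=\mathbb E\big[|F|^2\log|F|^2\big]-\operatorname{Tr}(\Sigma\log\Sigma).
$$

**Proposition 3.1.** *If $F$ is smooth with bounded Jacobian $\nabla F$, and $|F|\le1$, then*
$$
\mathrm{Ent}(F)\le 6\,\mathbb E\|\nabla F\|_*+16\,\mathbb E\|\nabla F\|_F^2 .
$$

The outputs of a gradient are directions in the input space. Applying Proposition 3.1 to a normalized gradient therefore gives an input reduction.

**Proposition 3.2.** *Let $g:\mathbb R^n\to[0,1]$ be smooth with bounded derivatives of every order. Suppose that $\mathbb E(\partial_eg)^2\le\delta$ for every unit vector $e\perp U$. Then $v=\mathbb E\operatorname{Var}(g(X)\mid X_U)$ satisfies*
$$
v\log(cv/\delta)\le C\big(\mathbb E|\nabla g|^2+\mathbb E\|\nabla^2g\|_*\big).
$$

Both propositions are proved in Appendix A. A learner has no access to gradients, but convexity lets us replace them by the matrix
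$$
H=p(\mathrm{Id}-A+mm^\top)=\mathbb E\big[f(X)(\mathrm{Id}-XX^\top)\big]+2p\,mm^\top .
$$
It satisfies $H\succeq0$ and $\operatorname{Tr}H\le\mathrm{Inf}(K)+1$. Let $\Gamma$ be the Gaussian surface area of $K$.

**Lemma 3.3.** *Let $0<\sigma<1$ and $g(x)=\mathbb E f(\sqrt{1-\sigma^2}\,x+\sigma Z)$.*

1. *We have $\Gamma\le C(1+|m|+\sqrt{\mathrm{Inf}(K)})$ and $\|f-g\|_\gamma^2\le2\sigma\Gamma$. The Hermite components of $f$ of degree greater than $\ell\ge2$ have total squared norm at most $C\Gamma/\sqrt\ell$.*
2. *We have $\mathbb E|\nabla g|^2+\mathbb E\|\nabla^2g\|_*\le\mathrm{Inf}(K)+3\sigma^{-2}$.*
3. *For every unit vector $e$, we have $\mathbb E(\partial_eg)^2\le e^\top He+\sigma^{-2}\sqrt{e^\top He}$.*

The proof is in Appendix B.

**Theorem 3.4.** *Let $I,\varepsilon,\beta$ be as in Theorem 2.1(a), and let $h=e^{-C_1\beta}$ with $C_1$ a large universal constant. Let $K\in\mathcal K_n(I)$ have $p\ge\varepsilon/2$. If $e^\top He\le h$ for every unit vector $e\perp U$, then*
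$$\mathbb E\operatorname{Var}(f(X)\mid X_U)\le\varepsilon/25 .$$

*Proof.* By (2.1) and Lemma 3.3(1), $\Gamma^2\le CI/\varepsilon$. Choose $\sigma=c\varepsilon^{3/2}/\sqrt I$, so that $\|f-g\|_\gamma^2\le\varepsilon/100$. By Lemma 3.3(3), Proposition 3.2 applies with $\delta=2\sqrt h/\sigma^2$. By Lemma 3.3(2), its right-hand side is at most $CI/\varepsilon^3$.

If $v>\varepsilon/100$, it follows that $\log(c\varepsilon/\delta)\le C\beta$. But $\log(c\varepsilon/\delta)\ge C_1\beta/2-\log(C\beta)$, a contradiction for large $C_1$. Thus $v\le\varepsilon/100$, and
$$\mathbb E\operatorname{Var}(f\mid X_U)\le2v+2\|f-g\|_\gamma^2\le\varepsilon/25. \qquad\square$$

**Remark 3.5 (Convex juntas).** Let $U$ be spanned by the eigenvectors of $H$ with eigenvalue above $h$, so that $\dim U\le2^{C\beta}$. The set $\{\mathbb E[f\mid X_U]\ge\frac12\}$ is convex by Prékopa's theorem, symmetric if $K$ is, and $\varepsilon$-close to $K$. This is Conjecture 1 of [7] with $\varepsilon^{-4}$ in place of $\varepsilon^{-1}$. Our application needs only that the exponent is linear in $I$.

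### 3.2. The Learning Algorithm

**Algorithm 1.** Set $\ell=\lceil CI/\varepsilon^3\rceil$.

1. Estimate $p$ within $\varepsilon/4$. If the estimate is below $3\varepsilon/4$, return the empty set.
2. Compute a symmetric estimate $\widehat H$ with $\|\widehat H-H\|_{\rm op}\le h/4$. Let $U$ be spanned by its eigenvectors with eigenvalue at least $h/2$.
3. Estimate the Hermite coefficients of $f$ of degree at most $\ell$ in the variables $X_U$, with total squared error at most $\varepsilon/25$. Let $P$ be the resulting polynomial.
4. Return $\{P\ge\frac12\}$.

*Proof of Theorem 2.1(a).* If the algorithm stops in step 1, then $p<\varepsilon$. Otherwise $p\ge\varepsilon/2$ and Theorem 3.4 applies to $U$. Conditioning on $X_U$ commutes with truncation of the Hermite degree. Lemma 3.3(1) therefore gives $\|f-P\|_\gamma^2\le3\varepsilon/25$, and the classification error is at most four times this.

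On $U$, the quadratic form of $H$ is at least $h/4$, so $\dim U\le\min\{n,8I/h\}$. Step 3 involves at most $(\dim U+1)^\ell\le\min\{n,2^\beta\}^{C\beta}$ coefficients. Step 2 needs $O(n^2)$ moments, each to accuracy $(h\varepsilon/n)^C$.

Every estimated quantity has the form $\langle f,Y\rangle_\gamma$ with $\|Y\|_\gamma\le2$. Clipping $Y$ at height $1/\alpha$ changes it by at most $4\alpha$, so one query of tolerance $\alpha^2$ estimates it within $5\alpha$. $\square$

## 4. A Matching Lower Bound

**Theorem 4.1.** *Let $k,d,n$ be integers with $k\ge C$, $Ck\le d\le e^{ck}$ and $n\ge d$. Every SQ algorithm that learns the symmetric members of $\mathcal K_n(Ck)$ to error $c\min\{1,\sqrt d/k\}$ has complexity at least $(d/k)^{ck}$.*

*Proof of Theorem 2.1(b).* Take $k=\lfloor I/C'\rfloor$ with $C'$ large, and $d=\min\{n,\lfloor e^{ck}\rfloor\}$. Then $d\ge k^2$, so the error in Theorem 4.1 is a constant. The complexity is at least $d^{ck/2}\ge\min\{n,2^I\}^{c'I}$. $\square$

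Taking instead $d=n$ and $k=\lfloor c\sqrt n/\varepsilon\rfloor$ gives a bound for smaller errors.

**Corollary 4.2.** *For $C/\sqrt n\le\varepsilon\le c$, learning symmetric convex sets to error $\varepsilon$ has SQ complexity at least $(\varepsilon\sqrt n)^{c\sqrt n/\varepsilon}$.*

The proof follows the strategy of matching moments and rotating at random [9], starting from a random polytope of the kind used in [13, 17]. The difficulty is to match moments on each sphere of typical radius with a function that is both Boolean and the indicator of a convex set.

We use two observations. First, the low-degree harmonics of a polytope with many facets are so small that a slight curvature can absorb their correction. Second, a tiny periodic ripple of the boundary looks like label noise to an SQ algorithm; periodic ridge functions are a known source of hardness [21]. This noise makes the moment equations linear.

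### 4.1. The Construction

We take $n=d$ here and pass to larger $n$ at the end of the proof. Fix a small universal $\kappa>0$, assume $Ck\le n\le e^{\kappa k}$, and set
$$
s=\lceil e^k\rceil,\qquad r=\lfloor\kappa k\rfloor,\qquad \eta=n^{-4}.
$$
Write $x=a\sqrt n\,\theta$ with $a\ge0$ and $\theta\in S^{n-1}$. The sphere carries its uniform probability measure, with norms $\|\cdot\|_2$, $\|\cdot\|_4$ and $\|\cdot\|_\infty$. Let $\Pi_r$ be the projection onto spherical harmonics of degree at most $r$.

**The polytope.** Let $G$ be standard Gaussian in $\mathbb R^s$ and let $R$ be the median of $\|G\|_\infty$. Standard Gaussian tail estimates give $k\le R^2\le3k$. They also give, for each fixed $B$ and all large $k$,
$$
c_B\le\mathbb P\big(\|G\|_\infty\le R+t/\sqrt k\big)\le1-c_B\qquad(|t|\le B), \tag{4.1}
$$
where $c_B>0$ depends only on $B$. For $z\in\mathbb R^s$ define
$$
M(z)=k^{-2}\log\sum_{j=1}^s2\cosh(k^2z_j),\qquad V_a(z)=\frac{R-M(az)-a^2/n}{\eta}.
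$$
The function $M$ is convex, and $\|z\|_\infty\le M(z)\le\|z\|_\infty+2/k$. Given $\zeta_1,\dots,\zeta_s\in\mathbb R^n$, put
$$
u(x)=V_a\big(\langle\zeta_1,\theta\rangle,\dots,\langle\zeta_s,\theta\rangle\big).
$$
Since $a\theta=x/\sqrt n$ and $a^2/n=|x|^2/n^2$, the function $u$ is smooth and even, with
$$
\nabla^2u\preceq-2n^2\,\mathrm{Id}. \tag{4.2}
$$

**The ripple.** Let $w_0$ be a smooth, even, $2\pi$-periodic function with $|w_0|\le4$ whose value at a uniform phase has constant positive density on $[-3,3]$. A triangle wave with rounded corners will do. Define
$$
W(\varphi)=w_0(\varphi_0)+\frac1{20}\sum_{i=1}^{20}\cos\varphi_i,\qquad \Psi(t)=\mathbb P\big(t+W(\varphi)\ge0\big),
$$
where $\varphi$ is uniform on $(\mathbb R/2\pi\mathbb Z)^{21}$. Then $|W|\le5$, and $\Psi$ is affine on $[-2,2]$ with a slope $c_0>0$. Each cosine has characteristic function $O(|t|^{-1/2})$, so that of $W$ is $O(|t|^{-10})$. Hence $\Psi$ has eight bounded derivatives. We set $\psi(a)=\mathbb E\,\Psi(V_a(G))$.

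### 4.2. Removing the Low Harmonics

**Proposition 4.3.** *For $\kappa$ small and $k$ large, there are vectors $\zeta_1,\dots,\zeta_s$ and an even $C^2$ function $q$ on $\mathbb R^n$, with $|q|+\|\nabla^2q\|_{\rm op}\le1$, such that the following hold.*

1. *For every $a\in[1-\kappa,1+2/k]$, applying $\Pi_r$ to $\theta\mapsto\Psi\big((u+q)(a\sqrt n\,\theta)\big)$ gives the constant $\psi(a)$.*
2. *There is a set $\Theta\subset S^{n-1}$ of measure at least $c$ on which $u(a\sqrt n\,\theta)\ge6$ for all $a\le1+2/k$.*

The proof is in Appendix C. The hard instances are random rotations of
$$
K_\Xi=\big\{x:\ a\le1+2/k,\quad u(x)+q(x)+W(\Xi x)\ge0\big\}, \tag{4.3}
$$
where $\Xi$ is a $21\times n$ Gaussian matrix. Appendix D verifies that they are convex and proves Theorem 4.1.

## 5. Conclusions

At fixed small error, PCA followed by polynomial regression is an optimal SQ method for convex sets of any given total influence, up to a polynomial in $n$ and constants in the exponent.

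Two questions remain. First, our bounds do not match in their dependence on $\varepsilon$. Second, the lower bound concerns statistical queries only. It leaves open whether $\mathrm{poly}(n)\,2^{O(I)}$ random examples suffice for an unrestricted learner.

## Appendix A. Proofs of the Derivative-based Bounds

### A.1. Proof of Proposition 3.1

Restrict the output space to the span of the values of $F$, so that $\Sigma\succ0$. Let $\Phi(\Sigma)=\operatorname{Tr}\Sigma\log\Sigma$. In an eigenbasis of $\Sigma$ with eigenvalues $\lambda_i$, for symmetric $N$,
$$
D^2\Phi(\Sigma)[N,N]=\sum_{i,j}N_{ij}^2\,\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\le\operatorname{Tr}\big(\Sigma^{-1/2}N\Sigma^{-1/2}N\big),
$$
because the logarithmic mean dominates the geometric mean. Put $N_i=\mathbb E[X_iFF^\top]$ and $J(F)=\sum_iD^2\Phi(\Sigma)[N_i,N_i]$.

*Step 1.* We show that
$$
J(F)\le3\,\mathbb E\|\nabla F\|_*+4\big(\mathbb E\|\nabla F\|_F^2\cdot\mathrm{Ent}(F)\big)^{1/2}. \tag{A.1}
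$$
Let $\xi=\Sigma^{-1/2}F$, so that $\mathbb E\,\xi\xi^\top=\mathrm{Id}$. The kernel $w(x,z)=\langle F(x),\xi(z)\rangle$ is symmetric. By the preceding bound and Gaussian integration by parts in $X$,
$$
J(F)\le\mathbb E\big[\langle X,Z\rangle\,w(X,Z)^2\big]=2\,\mathbb E\big[w(X,Z)\,\xi(Z)^\top\nabla F(X)Z\big].
$$

Fix $x$ with $F(x)\ne0$; other points contribute zero. Then $\nu_x=w(x,\cdot)^2\gamma/|F(x)|^2$ is a probability measure. Let $D_x$ be its relative entropy with respect to $\gamma$. Take a singular value decomposition $\nabla F(x)=\sum_is_ia_ib_i^\top$ and put $t_i^2=\int\langle b_i,z\rangle^2\,d\nu_x$. By Cauchy–Schwarz,
$$
\mathbb E_Z\big[w(x,Z)\,\xi(Z)^\top\nabla F(x)Z\big]\le|F(x)|\sum_is_it_i .
$$
For any index set $S$, the variational formula for relative entropy gives
$$
\tfrac14\sum_{i\in S}t_i^2\le D_x+\log\mathbb E\exp\Big(\tfrac14\sum_{i\in S}\langle b_i,Z\rangle^2\Big)=D_x+\tfrac{|S|}2\log2 .
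$$
Hence $\sum_i(t_i^2-2)_+\le4D_x$, and so
$$\sum_is_it_i\le\sqrt2\,\|\nabla F(x)\|_*+2\|\nabla F(x)\|_F\sqrt{D_x}.$$

By Cauchy–Schwarz in $X$, (A.1) follows once we show $\mathbb E[|F(X)|^2D_X]\le\mathrm{Ent}(F)$. We use the fact that the matrix relative entropy $\operatorname{Tr}P(\log P-\log\Sigma)$ does not increase under a measurement [15]. We apply it to $\xi\xi^\top d\gamma$, the "pretty good measurement" of [10]. This sends $F(x)F(x)^\top$ to $w(x,\cdot)^2\gamma$, and $\Sigma$ to $|F|^2\gamma$. Thus
$$
\mathbb E_Z\Big[w(x,Z)^2\log\frac{w(x,Z)^2}{|F(Z)|^2}\Big]\le|F(x)|^2\log|F(x)|^2-F(x)^\top(\log\Sigma)F(x).
$$
Average over $x$. The right side becomes $\mathrm{Ent}(F)$. By the symmetry of $w$, the left side becomes $\mathbb E[|F(X)|^2D_X]$.

*Step 2.* Let $B_t$ be a Brownian motion in $\mathbb R^n$ and put $F_t(z)=F(B_t+\sqrt{1-t}\,z)$. The matrices $\Sigma_t=\mathbb E_Z[F_t(Z)F_t(Z)^\top]$ form a bounded martingale and are positive definite for $t<1$. Itô's formula, with localization and the boundedness of $\Phi(\Sigma_t)$, gives
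$$
\mathrm{Ent}(F)=\frac12\int_0^1\frac{\mathbb E J(F_t)}{1-t}\,dt .
$$
Convexity of $\Phi$ gives $\mathbb E\,\mathrm{Ent}(F_t)\le\mathrm{Ent}(F)$. The Jacobian of $F_t$ carries a factor $\sqrt{1-t}$, and $\frac12\int_0^1(1-t)^{-1/2}dt=1$. Applying (A.1) to $F_t$ therefore yields
$$
\mathrm{Ent}(F)\le3\,\mathbb E\|\nabla F\|_*+4\big(\mathbb E\|\nabla F\|_F^2\cdot\mathrm{Ent}(F)\big)^{1/2}.
$$
The inequality $4\sqrt{xy}\le8x+y/2$ finishes the proof. $\square$

### A.2. Proof of Proposition 3.2

Let $y$ denote the coordinates in $U^\perp$, and decompose $g=\sum_{j\ge0}g_j$ by Hermite degree in $y$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup in $y$. Define the Riesz transform
$$
F=\sum_{j\ge1}j^{-1/2}\nabla_yg_j=\int_0^\infty P_t(\nabla_yg)\,\frac{e^{-t}\,dt}{\sqrt{\pi t}} .
$$
The series gives
$$
\mathbb E|F|^2=v,\qquad\mathbb E\,FF^\top\preceq\delta\,\mathrm{Id},\qquad\mathbb E\|\nabla F\|_F^2\le\mathbb E|\nabla g|^2 .
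$$
The integral is against a probability measure. It expresses $\nabla F$ as an average of submatrices of $\nabla^2g$, multiplied by the contractions $\operatorname{diag}(\mathrm{Id}_U,e^{-t}\mathrm{Id}_{U^\perp})$. Hence $\nabla F$ is bounded and $\mathbb E\|\nabla F\|_*\le\mathbb E\|\nabla^2g\|_*$.

Meyer's inequality [20] states that the Gaussian Riesz transform is bounded on $L^4$, with a constant independent of the dimension. Applied for each value of $X_U$, it gives $\mathbb E|F|^4\le C\,\mathbb E|g-g_0|^4\le Cv$.

Set $\widehat F=F/\sqrt{1+|F|^2}$. This normalization is a $1$-Lipschitz map that shortens vectors, so the upper bounds on the second moment matrix and the Jacobian persist. By Cauchy–Schwarz,
$$\widehat v:=\mathbb E|\widehat F|^2\ge \frac{v^2}{v+\mathbb E|F|^4}\ge cv .$$
Jensen's inequality and $\mathbb E\,\widehat F\widehat F^\top\preceq\delta\,\mathrm{Id}$ give $\mathrm{Ent}(\widehat F)\ge\widehat v\log(\widehat v/\delta)$. If $cv>\delta$, Proposition 3.1 proves the claim. Otherwise the claim is trivial. $\square$

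## Appendix B. Proof of Lemma 3.3

Write $\rho=\sqrt{1-\sigma^2}$.

*Part 1.* Let $S$ be the Gaussian surface measure on $\partial K$, which is finite [1], and let $\mathbf n$ be the outer normal. The divergence theorem gives $\mathrm{Inf}(K)=\int\langle x-m,\mathbf n\rangle\,dS$. The integrand is nonnegative because $m\in K$.

We now follow Nazarov [17]. The map $(x,t)\mapsto x+t\mathbf n(x)$, $t>0$, is injective and does not decrease volume. Therefore
$$
1\ge\int\!\!\int_0^\infty e^{-t\langle x,\mathbf n\rangle-t^2/2}\,dt\,dS\ge c\int\frac{dS}{1+|m|+\langle x-m,\mathbf n\rangle}.
$$
Cauchy–Schwarz gives $\Gamma^2\le C\big((1+|m|)\Gamma+\mathrm{Inf}(K)\big)$, which is the first claim.

Ledoux's inequality [14] (see also [13]) states that
$$
\mathbb P\big(f(X)\ne f(\rho X+\sigma Z)\big)\le\sqrt{2/\pi}\,\arccos(\rho)\,\Gamma\le2\sigma\Gamma .
$$
The left side dominates $\|f-g\|_\gamma^2$. It also equals $2\sum_j(1-\rho^j)\|f_j\|_\gamma^2$, where $f_j$ are the Hermite components of $f$. Taking $\sigma^2=1/\ell$ bounds the tail.

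*Part 2.* Differentiating the Gaussian kernel and conditioning on $\rho x+\sigma Z\in K$ gives
$$
\nabla\log g(x)=\frac\rho\sigma\,\mathbb E[Z\mid\cdot\,],\qquad Q(x):=-\nabla^2\log g(x)=\frac{\rho^2}{\sigma^2}\big(\mathrm{Id}-\operatorname{Cov}(Z\mid\cdot\,)\big).
$$
Thus $0\preceq Q\preceq\sigma^{-2}\mathrm{Id}$. By (2.1), $|\nabla g|^2/g\le2\sigma^{-2}g\log(1/g)\le\sigma^{-2}$. Since $\nabla^2g=\nabla g\nabla g^\top/g-gQ$,
$$\|\nabla^2g\|_*\le2|\nabla g|^2/g-\Delta g .$$
Finally, $-\mathbb E\Delta g=\rho^2\,\mathbb E[f(X)(n-|X|^2)]\le\mathrm{Inf}(K)$.

*Part 3.* We use that a near-extremizer of a Poincaré inequality satisfies an approximate integration by parts formula, as in [5]. Since $Q\succeq0$, the measure $\nu=g\gamma/p$ has Poincaré constant at most one [2]. So the bilinear form
$$\mathcal B(a,b)=\mathbb E_\nu\langle\nabla a,\nabla b\rangle-\operatorname{Cov}_\nu(a,b)$$
is positive semidefinite.

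Take $a=\langle e,x\rangle$ and $b=\partial_e\log g$. The mean of $\nu$ is $\rho m$ and its covariance is $\rho^2A+\sigma^2\mathrm{Id}$. Hence $\mathcal B(a,a)\le e^\top(\mathrm{Id}-A)e$. Also $\mathcal B(b,b)\le\sigma^{-4}$. Integration by parts gives $\mathbb E_\nu b=\mathbb E_\nu a$ and $\mathbb E_\nu\partial_eb=\mathbb E_\nu[ab-b^2]$, so
$$\mathcal B(a,b)=\rho^2\langle e,m\rangle^2-\mathbb E_\nu b^2 .$$
Cauchy–Schwarz for $\mathcal B$ now yields
$$
\mathbb E(\partial_eg)^2\le p\,\mathbb E_\nu b^2\le p\langle e,m\rangle^2+\sigma^{-2}p\sqrt{e^\top(\mathrm{Id}-A)e}\le e^\top He+\sigma^{-2}\sqrt{e^\top He}.\qquad\square
$$

## Appendix C. Proof of Proposition 4.3

Put $\Lambda=e^{\kappa k}$, so that $n$, $k$ and $2^r$ are at most $\Lambda$. In every bound of the form $\Lambda^C$, the constant $C$ does not depend on $\kappa$. Any fixed negative power of $s$ therefore outweighs these factors once $\kappa$ is small enough.

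### C.1. Two Lemmas on the Sphere

If $Y$ is a spherical harmonic of degree $j$, then $|x|^jY(x/|x|)$ lies in the $j$-th Hermite space. Gaussian hypercontractivity [18] and the independence of radius and direction give $\|Y\|_4\le3^{j/2}\|Y\|_2$. Thus $\|y\|_4\le C^r\|y\|_2$ whenever $y=\Pi_ry$. A product of two such functions has degree at most $2r$. By duality, for any $h\in L^2(S^{n-1})$,
$$
\|\Pi_r(hy)\|_2\le C^r\,\|\Pi_{2r}h\|_2\,\|y\|_2 . \tag{C.1}
$$
For a function on $\mathbb R^n$, let $\|h\|_{C^2}=\sup\,(|h|+|\nabla h|+\|\nabla^2h\|_{\rm op})$.

**Lemma C.1.** *For $y=\Pi_ry$ and $L\ge1$, there is a function $Ty$ on $\mathbb R^n$, even if $y$ is, with*
$$
\|y-Ty\|_2\le C^rL^{-1}\|y\|_2,\qquad\|Ty\|_{C^2}\le CnL\|y\|_2 .
$$

*Proof.* Assume $y\neq0$, and let $\tilde y$ be the harmonic polynomial extending $y$. Let $\mathrm{clip}$ truncate values to $[-L\|y\|_2,L\|y\|_2]$, and set
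$$Ty(x)=\mathbb E\,\mathrm{clip}\big(\tilde y(x+Z/\sqrt n)\big).$$
Differentiating the Gaussian kernel gives the second bound.

By the mean value property, $y(\theta)=\mathbb E\,\tilde y(\theta+Z/\sqrt n)$. Also $|t-\mathrm{clip}(t)|\le t^2/(L\|y\|_2)$. For uniform $\theta$, the vector $\theta+Z/\sqrt n$ is rotation invariant, and the $4j$-th moment of its norm is at most $C^j$ for $j\le n$. Treating each harmonic degree separately shows that $\tilde y(\theta+Z/\sqrt n)$ has $L^4$ norm at most $C^r\|y\|_2$. The first bound follows. $\square$

For complex $y$ we apply $T$ to the real and imaginary parts. Then $T$ commutes with conjugation.

The next lemma uses the hypercontractive argument for the noise sensitivity of a maximum [3].

**Lemma C.2.** *Let $\zeta_1,\dots,\zeta_s$ be independent with law $\gamma$. Let $\phi:\mathbb R\to[0,1]$ be $C^1$ with $|\phi'|\le C$, and let $0<a\le2$. Then $h(\theta)=\phi(u(a\sqrt n\,\theta))-\mathbb E\,\phi(V_a(G))$ satisfies*
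$$
\mathbb E_\zeta\|\Pi_{2r}h\|_2^2\le\Lambda^Cs^{-1/7}.
$$

*Proof.* Let $\theta,\theta'$ be the directions of two standard Gaussian vectors in $\mathbb R^n$ with correlation $\frac12$. The quadratic form $h\mapsto\mathbb E[h(\theta)h(\theta')]$ is positive semidefinite and rotation invariant, hence diagonal on spherical harmonics. Projecting $Y(x/|x|)$ onto $|x|^jY(x/|x|)$ shows that its eigenvalue in degree $j\le n$ is at least
$$2^{-j}\,\frac{(\mathbb E|X|^j)^2}{\mathbb E|X|^{2j}}\ge24^{-j}.$$
Let $F=\phi\circ V_a$ and $\mathcal C(t)=\operatorname{Cov}(F(G),F(G_t))$, where $G_t$ is a $t$-correlated copy of $G$. Averaging over $\zeta$ gives
$$
\mathbb E_\zeta\|\Pi_{2r}h\|_2^2\le24^{2r}\,\mathbb E\,\mathcal C(\langle\theta,\theta'\rangle).
$$

We have $|\partial_jF|\le C\pi_j/\eta$, where $\pi_j(z)=\cosh(k^2az_j)/\sum_i\cosh(k^2az_i)$. These weights lie in $[0,1]$ and have mean $1/s$. For $0\le t\le\frac34$, Gaussian interpolation and hypercontractivity give
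$$
\mathcal C'(t)=\sum_j\mathbb E\big[\partial_jF(G)\,\partial_jF(G_t)\big]\le\sum_j\|\partial_jF\|_{L^{1+t}}^2\le C\eta^{-2}s^{1-2/(1+t)}\le C\eta^{-2}s^{-1/7}.
$$
Moreover $\mathcal C(0)=0$ and $|\mathcal C(t)|\le\mathcal C(|t|)\le1$. Finally, $\mathbb P(|\langle\theta,\theta'\rangle|>\frac34)\le Ce^{-cn}\le1/s$, since $n\ge Ck$. $\square$

### C.2. The Region Used for the Correction

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Let $\bar\chi(a)=\mathbb E\,\chi(V_a(G))$. We claim that
$$
\bar\chi(a)\ge\Lambda^{-C}\qquad\text{for }a\in\mathcal W:=[1-2\kappa,\,1+3/k]. \tag{C.2}
$$
Put $R_a=R-a^2/n$. Let $E_i$ be the event that
$$a|G_j|\le R_a-3/k\ \text{ for all }j\ne i,\qquad\text{and}\qquad|M(aG)-R_a|\le\eta/2 .$$
On $E_i$ we have $\chi(V_a(G))=1$ and $a|G_i|>R_a-3/k$. In particular, the $s$ events are disjoint.

The first condition has probability at least $c$ by (4.1). Given this condition, $M(aG)$ is a $1$-Lipschitz function of $aG_i$. It passes from at most $R_a-1/k$ to at least $R_a+\eta$ as $aG_i$ runs through $[0,R+\eta]$. The admissible values of $G_i$ in this range thus have total length at least $\eta/2$, and
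$$\bar\chi(a)\ge c\,s\,\eta\,e^{-(R+\eta)^2/(2a^2)}.$$
A union bound gives $se^{-R^2/2}\ge c$. Since $R^2\le3k$ and $a^{-2}\le1+C\kappa$, (C.2) follows.

### C.3. Choice of the Facets

Let $\vartheta(a)$ be a smooth cutoff, supported in $\mathcal W$ and equal to one on $[1-\kappa,1+2/k]$, whose first eight derivatives are bounded by $\Lambda^C$. Regard $u$ as a function of $(a,\theta)$ and define
$$
\omega=1+\vartheta\,\frac{\chi(u)-\bar\chi}{\bar\chi},\qquad y^0=-\vartheta\,\Pi_r\big(\Psi(u)-\psi\big).
$$
We extend both $2\pi$-periodically in $a$. Let
$$\Theta=\Big\{\theta:\ (1+2/k)\max_j|\langle\zeta_j,\theta\rangle|\le R-4/k\Big\}.$$

For independent Gaussian $\zeta_j$, consider three events.

- All $|\zeta_j|$ are at most $2\sqrt n$. This fails with probability at most $se^{-n/2}$.
- We have $\int_0^{2\pi}\big(\|y^0\|_2^2+\|\Pi_{2r}(\omega-1)\|_2^2\big)\,da\le\Lambda^Cs^{-1/7}$. By Lemma C.2, (C.2) and Markov's inequality, this fails with probability at most $1/\Lambda$.
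- The set $\Theta$ has measure at least $c$. Its expected measure is bounded below by (4.1), so this holds with probability at least $c$.

For large $k$ we can fix vectors for which all three occur. On $\Theta$ we have $u\ge1/(k\eta)\ge6$ for all $a\le1+2/k$, which proves part 2.

For a Fourier series $h(a,\theta)=\sum_{j\in\mathbb Z}h_j(\theta)e^{\mathrm ija}$ and a norm $\|\cdot\|_E$, write
$$
[h]_E=\sum_j(1+|j|)^2\|h_j\|_E .
$$
The weights are submultiplicative, so product estimates such as (C.1) extend to these norms.

The $j$-th derivative of $M$ is bounded by $C_jk^{2j-2}$ as a multilinear form on $\ell_\infty^s$. Together with the first event and (C.2), this bounds the first eight $a$-derivatives of $\omega$ and of $\vartheta(\Psi(u)-\psi)$ uniformly by $\Lambda^C$. Their Fourier coefficients are therefore at most $\Lambda^C(1+|j|)^{-8}$ in supremum norm.

By the second event, the Fourier coefficients of $y^0$ and $\Pi_{2r}(\omega-1)$ also have $L^2$ norm at most $\Lambda^Cs^{-1/14}$. Taking the geometric mean of the two bounds and summing gives
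$$
[\omega]_\infty\le\Lambda^C,\qquad[y^0]_2+[\Pi_{2r}(\omega-1)]_2\le\Lambda^Cs^{-1/28}. \tag{C.3}
$$

### C.4. Solving the Moment Equations

We solve $\Pi_r(\omega b)=y^0$ by iteration. Given $y=\Pi_ry$ with $[y]_2<\infty$, apply Lemma C.1 to each Fourier coefficient and set $\tilde b=\sum_j(Ty_j)e^{\mathrm ija}$. The residual is
$$
y-\Pi_r(\omega\tilde b)=\Pi_r\big((1-\omega)y\big)+\Pi_r\big(\omega(y-\tilde b)\big).
$$
By (C.1), (C.3) and Lemma C.1, its $[\,\cdot\,]_2$ norm is at most $\Lambda^C(s^{-1/28}+L^{-1})[y]_2$. Choose $L$ to be a large enough fixed power of $\Lambda$, and $\kappa$ small. The residual then has norm at most $\frac12[y]_2$, while $[\tilde b]_{C^2}\le\Lambda^C[y]_2$.

Starting from $y^0$ and summing the successive corrections gives a real function $b$, even in $\theta$, with
$$
\Pi_r(\omega b)=y^0,\qquad[b]_{C^2}\le\Lambda^Cs^{-1/28}.
$$
The weights $(1+|j|)^2$ make $b$ jointly $C^2$ in $(a,\theta)$, with the same bound on its derivatives. Define
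$$
q(x)=\frac{\vartheta(a)\,\chi(u(x))\,b(a,\theta)}{c_0\,\bar\chi(a)},
$$
with $q=0$ for $a\notin\mathcal W$. By the chain rule, $|q|+\|\nabla^2q\|_{\rm op}\le\Lambda^Cs^{-1/28}\le1$ for small $\kappa$.

Wherever $q\ne0$ we have $|u|\le1$. Since $\Psi$ is affine on $[-2,2]$, the identity $\Psi(u+q)=\Psi(u)+c_0q$ holds everywhere. For $a\in[1-\kappa,1+2/k]$ we have $c_0q=\omega b$, and therefore
$$\Pi_r\Psi(u+q)=\Pi_r\Psi(u)+y^0=\psi(a).$$
This proves part 1. $\square$

## Appendix D. Proof of Theorem 4.1

*Convexity and influence.* Suppose that all rows of $\Xi$ have norm at most $2\sqrt n$. The Hessian of $W(\Xi x)$ then has norm at most $Cn$. By (4.2), the function $u+q+W(\Xi\,\cdot)$ is concave. It is also even, so the set $K_\Xi$ in (4.3) is symmetric and convex.

By Proposition 4.3(2), $(1-1/k)K_\Xi$ contains $\{a\le1,\ \theta\in\Theta\}$, which has measure at least $c$. The function $t\mapsto\log\gamma(tK_\Xi)$ is concave by Prékopa's theorem. Hence
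$$
\mathrm{Inf}(K_\Xi)\le k\log\frac1{\gamma((1-1/k)K_\Xi)}\le Ck .
$$
Rotations preserve all these properties.

*The ripple acts as noise.* Let $f_\Xi$ be the indicator of $K_\Xi$, and set
$$
f_0=\mathbf 1_{\{a\le1+2/k\}}\,\Psi(u+q),\qquad\bar f=\mathbf 1_{\{a\le1+2/k\}}\,\psi(a).
$$
Then $f_\Xi(x)-f_0(x)=D(x,\Xi x)$, where $|D|\le1$ and $D(x,\cdot)$ is periodic with mean zero.

With probability at least $1-Ce^{-cn}$, the Gram matrix of $X$ and $Z$ is at least $\frac n4\mathrm{Id}$. For such a pair and a standard Gaussian $\Xi$, the law of $(\Xi X,\Xi Z)$ modulo $2\pi$ has Fourier coefficients at most $e^{-n|j|^2/8}$, $j\in\mathbb Z^{42}$. It is therefore within $Ce^{-n/8}$ of the uniform law in total variation. For every $|Y|\le1$ it follows that
$$
\mathbb E_\Xi\langle Y,f_\Xi-f_0\rangle_\gamma^2=\mathbb E\big[Y(X)Y(Z)\,D(X,\Xi X)\,D(Z,\Xi Z)\big]\le Ce^{-cn}. \tag{D.1}
$$
The bound on the rows of $\Xi$ has probability at least $\frac12$. We condition on it from now on, which at most doubles (D.1).

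*The rotation hides the remainder.* Let $O$ be an independent Haar orthogonal matrix, and let $d_j$ be the dimension of the spherical harmonics of degree $j$. For functions on the sphere with harmonic components $Y_j$ and $h_j$, Schur orthogonality gives
$$
\mathbb E_O\langle Y,h\circ O\rangle^2=\sum_j\|Y_j\|_2^2\,\|h_j\|_2^2/d_j .
$$
The dimensions $d_j$ are nondecreasing. Multilinear monomials are harmonic, so $d_{r+1}\ge\binom n{r+1}\ge(n/k)^{\kappa k}$.

By Proposition 4.3(1), $f_0-\bar f$ has no components of degree at most $r$ on any sphere with $a\ge1-\kappa$. The region $a<1-\kappa$ has measure at most $e^{-cn}$. Apply the identity on each sphere, use Jensen's inequality in $a$, and combine with (D.1). The random target $f=f_\Xi\circ O$ then satisfies, for all $|Y|\le1$,
$$
\mathbb E\langle Y,f-\bar f\rangle_\gamma^2\le C\big(e^{-cn}+(n/k)^{-\kappa k}\big)\le(n/k)^{-c'k}=:\Delta . \tag{D.2}
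$$
The last step uses $k\log(n/k)\le n$.

*The reference function is far from Boolean.* For $|a-1|\le1/k$, the variable $\Psi(V_a(G))$ lies between the indicators of $\{\|G\|_\infty\le R-C/\sqrt k\}$ and $\{\|G\|_\infty\le R+C/\sqrt k\}$. By (4.1), $c\le\psi(a)\le1-c$ for these radii. They have Gaussian probability at least $c\min\{1,\sqrt n/k\}$. Hence
$$
\alpha:=\mathbb E\min\{\bar f,1-\bar f\}\ge c\min\{1,\sqrt n/k\}. \tag{D.3}
$$

So far $n=d$. In a larger dimension, let $f$ and $\bar f$ depend only on the first $d$ coordinates. The total influence is unchanged. Bounds (D.2) and (D.3) remain true with $d$ in place of $n$, the former by averaging $Y$ over the other coordinates.

*The oracle.* Consider an algorithm of complexity at most $\Delta^{-1/4}$ and fix its internal randomness. Answer each query $\phi$ with
$$
\mathbb E\,\phi(X,0)+\big\langle\phi(\cdot,1)-\phi(\cdot,0),\,\bar f\big\rangle_\gamma .
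$$
The resulting queries and output set $L$ do not depend on $f$. By (D.2), Chebyshev's inequality and a union bound, all answers are valid for $f$ except with probability $4\Delta^{1/4}$. The error of $L$ is
$$
\mathbb E\big[\mathbf 1_L+(1-2\cdot\mathbf 1_L)f\big]\ge\alpha-\big|\langle1-2\cdot\mathbf 1_L,\,f-\bar f\rangle_\gamma\big| .
$$
This is at least $\alpha/2$ except with probability $4\Delta/\alpha^2$.

Since $\Delta\le2^{-c'k}$ and $\alpha\ge c/\sqrt k$, the two exceptional probabilities sum to less than $1/3$ for large $k$. Use the oracle that gives the answer above whenever it is valid, and the true expectation otherwise. Averaging over the internal randomness yields a target on which the error is at least $\alpha/2$ with probability greater than $2/3$. This proves the theorem. $\square$
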